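\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cum}{cum}
\def\E{\mathbb{E}} \def\F{\mathrm{F}} \def\cE{\mathcal{E}} \def\cA{\mathcal{A}}
\def\bA{\mathbf{A}} \def\bB{\mathbf{B}} \def\bC{\mathbf{C}} \def\bD{\mathbf{D}}
\def\bE{\mathbf{E}} \def\bF{\mathbf{F}} \def\bG{\mathbf{G}} \def\bH{\mathbf{H}}
\def\bI{\mathbf{I}} \def\bJ{\mathbf{J}} \def\bK{\mathbf{K}} \def\bL{\mathbf{L}}
\def\bP{\mathbf{P}} \def\bQ{\mathbf{Q}} \def\bR{\mathbf{R}} \def\bS{\mathbf{S}}
\def\bU{\mathbf{U}} \def\bV{\mathbf{V}} \def\bW{\mathbf{W}} \def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}} \def\bZ{\mathbf{Z}}
\def\ba{\mathbf{a}} \def\bb{\mathbf{b}} \def\bc{\mathbf{c}} \def\be{\mathbf{e}}
\def\bff{\mathbf{f}} \def\bg{\mathbf{g}} \def\bh{\mathbf{h}} \def\bk{\mathbf{k}}
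\def\bs{\mathbf{s}} \def\bu{\mathbf{u}} \def\bv{\mathbf{v}} \def\bw{\mathbf{w}}
\def\bx{\mathbf{x}} \def\by{\mathbf{y}} \def\bz{\mathbf{z}} \def\bzero{\mathbf{0}}
\def\bbeta{\boldsymbol{\beta}} \def\bgamma{\boldsymbol{\gamma}}
\def\bdelta{\boldsymbol{\delta}} \def\beps{\boldsymbol{\epsilon}}
\def\bphi{\boldsymbol{\phi}} \def\bpsi{\boldsymbol{\psi}} \def\bchi{\boldsymbol{\chi}}
\def\bxi{\boldsymbol{\xi}} \def\bzeta{\boldsymbol{\zeta}}
\def\bLam{\boldsymbol{\Lambda}} \def\bSig{\boldsymbol{\Sigma}}
\def\bOm{\boldsymbol{\Omega}} \def\bPsi{\boldsymbol{\Psi}} \def\bPi{\boldsymbol{\Pi}}
\def\bGam{\boldsymbol{\Gamma}} \def\bUps{\boldsymbol{\Upsilon}} \def\bXi{\boldsymbol{\Xi}}
\newcommand{\CP}{\stackrel{p}{\longrightarrow}}
\newcommand{\CD}{\stackrel{d}{\longrightarrow}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
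\newtheorem{ass}{Assumption}

\title{\textbf{Oracle Inference in Factor-Augmented Regressions with Weak Factors,
Random Loadings and Unmodeled Idiosyncratic Errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regressions on $r$ estimated factors when no model is available for the
idiosyncratic errors of the $T\times N$ panel. The error matrix may have any serial and
cross-sectional dependence, or be non-random. Its size is measured by $\rho$, the ratio of
its spectral norm to the $r$th singular value of the common component. The stochastic
assumptions are placed on the signal: given the errors, the factors have a constant mean,
the factors and regression variables have short memory, and the loadings are heterogeneous
and, in the leading case, exchangeable. For known $r$, separated signal eigenvalues and
small $\rho$, a three-by-three split of the panel yields an estimator within
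$O_p(\rho/\sqrt{\min\{N,T\}})$ of least squares on the true normalized factors. Hence, if
$T=O(N)$ and $\rho\to0$, inference can proceed as if the factors were observed. Suppose that
the squared error norm is $O_p(\max\{N,T\})$ and the weakest signal eigenvalue is of order
$N^{\alpha_r}$. Then this oracle property holds for every $\alpha_r>0$ when
$N^{1-\alpha_r}\ll T\ll N^{1+\alpha_r}$. It extends to $T\ll N^{1+2\alpha_r}$ if the factors
and regression variables have zero mean given the errors. Lower bounds show that no
estimator can improve either upper limit on $T$.
\end{abstract}
\textbf{Keywords.} Weak factors, Generated regressors, Sample splitting, Unrestricted
dependence, Minimax lower bound.

\section{Introduction}

A common way to use a large panel in a forecasting or structural equation is to summarize it
by a few factors, as in \citet{SW02}. The model is
\begin{align}
y_{t+h}&=\bgamma^{*\prime}\bff_t^*+\bbeta'\bw_t+\epsilon_{t+h},&&t=1,\dots,T,\label{reg}\\
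x_{t,i}&=\bb_i^{*\prime}\bff_t^*+e_{t,i},&&i=1,\dots,N,\label{fac}
\end{align}
where $\bff_t^*$ contains $r$ latent factors and $\bw_t$ contains $p$ observed regressors.
Substituting principal component (PC) estimates for $\bff_t^*$ creates an errors-in-variables
bias. For strong factors, \citet{BN06} show that the bias is negligible if $\sqrt T/N\to0$,
and \citet{GP14,GP20} correct it when $\sqrt T/N$ has a finite limit.

\citet{JUY25} take up the problem for weak factors, whose signal eigenvalues grow like
$N^{\alpha_1}\ge\dots\ge N^{\alpha_r}$. They argue that the natural target is $\bdelta^0$, the
coefficient vector attached to the true factors in their PC normalization, and they propose a
split-panel jackknife that reduces the bias relative to $\bdelta^0$. \citet{JY26} treat
analytical and bootstrap corrections that remove the leading bias when
\begin{equation}\label{old}
\alpha_r>1/2\qquad\text{and}\qquad N^{2-2\alpha_r}\ll T\lesssim N^{2\alpha_r}.
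\end{equation}
The regression theory of \citet{LTWX26}, in which $N\asymp T$ and the errors are serially
independent, also requires an exponent above $1/2$. \citet{FYZ24} reach much weaker factors,
for individual factors and loadings and under serial independence.

These corrections face two obstacles. First, the bias is a function of the dependence in
$e_{t,i}$, so that dependence has to be modeled, usually through a sparse covariance matrix
and short memory. Yet the errors collect everything that the factor model leaves out, and
little is known about them. Second, only the first term of a bias expansion is removed, while
more and more terms matter as the factors weaken.

This paper shows that both obstacles disappear if one uses the randomness of the factors and
loadings in place of that of the errors. We condition on the error matrix $\bE=(e_{t,i})$. We
assume that, given $\bE$, the factors have a constant mean, the variables in \eqref{reg} have
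short memory, and the loadings are heterogeneous and random. We also take $r$ as known and the
signal eigenvalues as separated. Let $\lambda_r$ be the smallest signal eigenvalue and
$\rho=\|\bE\|_2/\sqrt{T\lambda_r}$. For $\rho$ below a constant and exchangeable loadings, we
construct a closed-form estimator $\hat\bdelta_{tw}$ such that
\[
\hat\bdelta_{tw}-\hat\bdelta_{or}=O_p\big(\rho/\sqrt{\min\{N,T\}}\big),
\]
where $\hat\bdelta_{or}$ is the oracle least squares (LS) estimator that observes the factors.
The errors need not have zero mean, finite moments, decaying autocorrelations or a sparse
covariance matrix, and they may be correlated with $\bw_t$ and $\epsilon_{t+h}$. If $T=O(N)$,
the condition $\rho\to0$, which is otherwise used to obtain only consistency of the PC factors
\citep{BN23,JUY23}, gives the oracle limit distribution and oracle standard errors. With the
usual bound $\|\bE\|_2^2=O_p(\max\{N,T\})$, the range \eqref{old} is replaced by
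\[
\alpha_r>0\qquad\text{and}\qquad N^{1-\alpha_r}\ll T\ll N^{1+\alpha_r},
\]
with no condition linking $\alpha_r$ to $\alpha_1$.

Our assumptions are not nested with those behind \eqref{old}, which allow fixed loadings. We
therefore measure the randomness in the loadings by a number $n$, equal to one for fixed
loadings and of order $N$ for exchangeable ones. The general bound is
$\rho/\sqrt T+(\rho^2+\kappa)/\sqrt n$, where $\kappa=O_p(\rho)$ measures how far the
regression variables line up with the errors. In the one-factor model we prove that neither
$\rho^2/\sqrt n$ nor $\kappa/\sqrt n$ can be improved when it exceeds the sampling error.
Thus, when the errors are left unmodeled, randomness in the loadings is necessary for bias
correction, and the estimator uses it at the optimal rate without knowing $n$.

Several ingredients have precedents. Instrumenting one group of indicators by another goes
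back to \citet{M64}. \citet{JJ25} use it for normalized latent regressors and assume that the
errors of the groups are independent. Sample splitting is used with weak factors by
\citet{AM22} and in low-rank models by \citet{CHLZ23}, and two-way block splits appear in
\citet{OP09}. In those papers a split is meant to separate the noise. Here the noise may be
perfectly dependent across blocks, and the split separates the signal. Loadings independent of
the errors are assumed by \citet{BN06} and \citet{P06}, among others. Pairing a random signal
with a general noise matrix is familiar from the first-order spectral limits of \citet{BGN12}
and \citet{DGR23}. In econometrics, \citet{BDIK12} and \citet{AKM19} use random assignment of
a regressor to avoid modeling error dependence. Our contribution is a construction in which
this principle cancels every order of the PC bias, in both dimensions of the panel, together
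with the matching lower bounds.

Section \ref{sec:pre} gives the model and the assumptions. Section \ref{sec:main} defines the
estimator and states its properties. Section \ref{sec:low} contains the lower bounds, and
Section \ref{sec:con} concludes. All proofs are in the Appendix.

\medskip\noindent\textbf{Notations}: $\|\cdot\|_2$ and $\|\cdot\|_{\F}$ are the spectral and
Frobenius norms, $\succeq$ is the positive semi-definite order, and
$\sym(\bA)=(\bA+\bA')/2$. We write $a\ll b$ for $a/b\to0$. Limits are taken along sequences of
models with $N,T\to\infty$ and fixed $r,p$, and ``wpa1'' means with probability approaching
one. For a possibly random $\eta\ge0$, $\bA=O_p(\eta)$ means that $\|\bA\|_{\F}\le\eta R$ wpa1
for some $R=O_p(1)$. The letter $M$ stands for finite constants that may change from line to
line.

\section{Preliminaries}\label{sec:pre}

\subsection{Factor-augmented regression}

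Stacking \eqref{reg} and \eqref{fac} gives
\[
\by=\bF^*\bgamma^*+\bW\bbeta+\beps,\qquad \bX=\bF^*\bB^{*\prime}+\bE .
\]
Let $\bLam=\diag(\lambda_1,\dots,\lambda_r)$ hold the $r$ largest eigenvalues of
$T^{-1}\bF^*\bB^{*\prime}\bB^*\bF^{*\prime}$ in decreasing order. Following
\citet{JUY23,JUY25}, let $\bH$ be the rotation for which $\bF^0=\bF^*\bH$ and
$\bB^0=\bB^*\bH'^{-1}$ satisfy $T^{-1}\bF^{0\prime}\bF^0=\bI_r$ and
$\bB^{0\prime}\bB^0=\bLam$. It is obtained from the singular value decomposition of
$\bF^*\bB^{*\prime}$. Put $\bZ^*=(\bF^*,\bW)$, $\bZ^0=(\bF^0,\bW)$,
$\bgamma^0=\bH^{-1}\bgamma^*$ and $\bdelta^0=(\bgamma^{0\prime},\bbeta')'$, so that
$\by=\bZ^0\bdelta^0+\beps$. The oracle estimator and the noise-to-signal ratio are
\[
\hat\bdelta_{or}=(\bZ^{0\prime}\bZ^0)^{-1}\bZ^{0\prime}\by,\qquad
\rho=\|\bE\|_2/\sqrt{T\lambda_r}.
\]
Each factor is identified only up to sign. All results are stated for the matching choice of
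signs of the estimated factors.

\subsection{Splitting the panel}

Divide the periods into three consecutive blocks $\mathcal T_1,\mathcal T_2,\mathcal T_3$ and
the series into three non-random groups $\mathcal N_1,\mathcal N_2,\mathcal N_3$, in each case
of sizes as equal as possible. The groups need not reflect the dependence in the errors. We
write $\bX_{ab}$ and $\bE_{ab}$ for the submatrices with rows $\mathcal T_a$ and columns
$\mathcal N_b$. A single subscript selects rows, as in $\bF_a^0$, $\bE_a$ and $\bB_b^0$. Block
indices are read modulo three.

Let $\bQ_j$ be the projection that subtracts the mean over $\mathcal T_j$, and $\bP_j$ the one
that subtracts the mean over $\mathcal N_j$. The results of Section \ref{sec:main} hold for
any non-random orthogonal projections $\bP_j$, so one may also partial out known
characteristics of the series, such as category dummies.

\subsection{Assumptions}

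Let $\cE$ be a $\sigma$-field with respect to which $\bE$ is measurable, for instance
$\sigma(\bE)$. Collect the time series of the regression in $\bG=(g_{t,k})=(\bF^*,\bW,\beps)$.

\begin{ass}[Signal]\label{a:sig}
For a constant $c_0\in(0,1)$, the following hold wpa1.\\
(i) $T^{-1}\bZ^{*\prime}\bZ^*\succeq c_0\bI_{r+p}$, $\bB^*$ has rank $r$, and
$\|\bdelta^0\|_2\le M$;\\
(ii) $\bF_j^{*\prime}\bQ_j\bF_j^*\succeq c_0\bF^{*\prime}\bF^*$ and
$\bB_j^{*\prime}\bP_j\bB_j^*\succeq c_0\bB^{*\prime}\bB^*$ for $j=1,2,3$;\\
(iii) $\lambda_{k+1}\le(1-c_0)\lambda_k$ for $k<r$.
\end{ass}

Part (ii) requires the factors to vary within each block and the loadings to vary within each
group. It excludes a factor on which all series load equally. Part (iii) identifies the
individual elements of $\bgamma^0$ and is not needed for $\bbeta$. The ratio
$\lambda_1/\lambda_r$ may diverge at any rate.

\begin{ass}[Factors and regression variables]\label{a:time}\mbox{}\\
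(i) $\bar\bG=\E[\bG\mid\cE,\bB^*]$ is $\cE$-measurable, $\|\bar\bG\|_{\F}^2=O_p(T)$, and
$\E[\bff_t^*\mid\cE,\bB^*]$ does not depend on $t$;\\
(ii) conditionally on $(\cE,\bB^*)$, for all periods and all column indices,
\[
|\cov(g_{t,k},g_{s,l})|\le\tau_{|t-s|},\qquad
\sum_{s,u,v}|\cum(g_{t,k_1},g_{s,k_2},g_{u,k_3},g_{v,k_4})|\le M,
\]
where $\tau_0\ge\tau_1\ge\cdots$ are non-random and $\sum_{u=0}^{T-1}\tau_u\le M$.
\end{ass}

The assumption holds if $\bG$ is a stationary VARMA process, with i.i.d.\ innovations having
four moments, that is independent of $(\cE,\bB^*)$. Lagged dependent variables and feedback
from $\epsilon_{t+h}$ to future factors are thus allowed. It continues to hold if arbitrary
functions of $\bE$ with bounded mean square are added to $\bw_t$ and $\epsilon_{t+h}$. The
effect of such terms is measured by
\begin{equation}\label{kappa}
\kappa^2=\frac1{T^2\lambda_r}\sum_{a=1}^3\|\bE_a'\bar\bG_a\|_{\F}^2
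\ \le\ \rho^2\,\frac{\|\bar\bG\|_{\F}^2}{T}=O_p(\rho^2).
\end{equation}

\begin{ass}[Effective number of loadings]\label{a:load}
Let $\bPi_j$ be the orthogonal projection onto the column space of $\bP_j\bB_j^*$. There are a
non-random $n\ge1$ and events $\cA_j\in\sigma(\cE,\bB_j^*)$ with $\Pr(\cA_j)\to1$ such that
\[
\big\|\E[\bPi_j1_{\cA_j}\mid\cE,\ \bB_k^*,\ k\ne j]\big\|_2\le1/n,\qquad j=1,2,3.
\]
\end{ass}

Assumption \ref{a:load} always holds with $n=1$. In the following cases one can take
$n\asymp N$.

\emph{Exchangeable loadings.} Suppose that the rows of $\bB_j^*$ are exchangeable given $\cE$
and the other groups. The conditional mean of $\bPi_j$ is then permutation invariant,
annihilates constants and has trace at most $r$. It is therefore a multiple of $\bP_j$, and
$n=(\min_j|\mathcal N_j|-1)/r$. This covers i.i.d.\ loadings independent of the errors,
whether sparse or dense and with any mean.

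\emph{Heteroskedastic and weakly correlated loadings.} Suppose that $\bP_j\bB_j^*$ has the
same column space as $\bP_j\bA_j$, where $\bA_j$ is an $|\mathcal N_j|\times r$ matrix of
standardized loadings determined by $(\cE,\bB_j^*)$. Suppose also that
$\bA_j'\bP_j\bA_j\succeq c_0N\bI_r$ wpa1 and
$\|\E[\bA_j\bA_j'\mid\cE,\bB_k^*,k\ne j]\|_2\le M$. Then
$\bPi_j\preceq(c_0N)^{-1}\bP_j\bA_j\bA_j'\bP_j$ on the former event, so $n=c_0N/M$.

No assumption is made on the marginal law of $\bE$. It may contain long memory, breaks,
outliers, and any number of omitted weaker factors.

\section{Bias Elimination}\label{sec:main}

\subsection{The twin estimator}

A calculation for the jackknife suggests where to look. With one strong factor, the leading
bias of the PC-based estimator of $\bbeta$ is proportional to $\bb'\bSig_e\bb/(\bb'\bb)^2$,
where $\bb$ is the loading vector and $\bSig_e$ the error covariance matrix
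\citep[Theorem 2]{JUY25}. Let the loadings be i.i.d.\ with mean $\mu$ and second moment one,
and let $\bSig_e$ be tridiagonal with unit diagonal and off-diagonal entries $\varrho$. The
ratio is about $(1+2\varrho\mu^2)/N$ in the full panel and $2(1+\varrho\mu^2)/N$ in a random
half. The jackknife with random halves therefore leaves $2\varrho\mu^2/N$. Cross-sectional
correlation matters only through the mean of the loadings, which can be projected out. The
same idea applies to serial correlation and the mean of the factors, and it leads to the
following four steps.

\emph{Step 1 (pilots).} For $j=1,2,3$, let $\bU_j$ and $\bV_j$ contain the $r$ leading left
and right singular vectors of the doubly centered diagonal block $\bQ_j\bX_{jj}\bP_j$.

\emph{Step 2 (common basis).} Set $\bOm_1=\bV_1$. Obtain $\bPsi_2,\bPsi_3,\bOm_2,\bOm_3,\bPsi_1$,
in this order, by post-multiplying $\bU_2,\bU_3,\bV_2,\bV_3,\bU_1$ by the $r\times r$ matrices
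that give
\begin{equation}\label{align}
\bPsi_a'\bX_{ab}\bOm_b=\bI_r\qquad\text{for }(a,b)=(2,1),(3,1),(3,2),(2,3),(1,2).
\end{equation}

\emph{Step 3 (twin factors).} Form $T\times r$ matrices $\check\bF_+,\check\bF_-$ and
$N\times r$ matrices $\check\bB_+,\check\bB_-$ from the off-diagonal blocks,
\[
\check\bF_{\pm,a}=\bX_{a,a\pm1}\bOm_{a\pm1},\qquad
\check\bB_{\pm,b}=\bX_{b\pm1,b}'\bPsi_{b\pm1},
\]
and put $\bS_F=T^{-1}\sym(\check\bF_+'\check\bF_-)$ and $\bS_B=\sym(\check\bB_+'\check\bB_-)$.
Choose $\hat\bR$ so that $\hat\bR'\bS_F\hat\bR=\bI_r$ and $\hat\bR^{-1}\bS_B\hat\bR'^{-1}$ is
diagonal with non-increasing entries. Set $\hat\bF_\pm=\check\bF_\pm\hat\bR$.

\emph{Step 4 (regression).} With $\hat\bZ_\pm=(\hat\bF_\pm,\bW)$, use each twin as an
instrument for the other:
\[
\hat\bdelta_{tw}=(\hat\bZ_+'\hat\bZ_-+\hat\bZ_-'\hat\bZ_+)^{-1}(\hat\bZ_++\hat\bZ_-)'\by .
\]
If a step has no solution, set $\hat\bdelta_{tw}=\bzero$. The estimator does not use $n$,
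$\rho$ or the factor strengths, and it has no threshold or bandwidth.

\subsection{Distance to the oracle}

\begin{thm}\label{t:main}
Suppose that Assumptions \ref{a:sig}--\ref{a:load} hold, that $\rho\le c_0/3$ wpa1, and that
\[
\eta:=\frac{\rho}{\sqrt T}+\frac{\rho^2+\kappa}{\sqrt n}\CP0 .
\]
Then $\hat\bdelta_{tw}-\hat\bdelta_{or}=O_p(\eta)$. For the subvector
$\hat\bbeta_{tw}-\hat\bbeta_{or}$, Assumption \ref{a:sig}(iii) is not needed.
\end{thm}

By \eqref{kappa}, $\eta=O_p(\rho/\sqrt{\min\{n,T\}})$. The theorem does not require
$\rho\to0$. If $T=O(n)$ and $\rho$ is a small constant, $\hat\bdelta_{tw}$ is still
$\sqrt T$-consistent whenever the oracle is, although the PC factors are in general
inconsistent in that regime \citep{O12}.

The reason for the result is as follows. Each pilot is a convergent series whose terms are
products of error blocks applied to the centered factors of $\mathcal T_j$ or to the centered
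loadings of $\mathcal N_j$. The bias of the PC method comes from quadratic forms with the same
factors, or the same loadings, on both sides of such a product. In the twin estimator the two
sides always belong to different blocks. Every term is then a bilinear form in nearly
uncorrelated vectors, and it is small whatever bounded matrix stands in the middle. We use
three blocks because a product of twins involves one evaluation block and two pilots.

The same argument covers all weighted second moments. Let $\nu$ be a non-random probability
measure on block-diagonal matrices $\bJ=\diag(\bJ_1,\bJ_2,\bJ_3)$ that conform with the time
blocks and have $\|\bJ\|_2\le1$. It may depend on $N$ and $T$. Write
$\|\bA(\bJ)\|_\nu^2=\int\|\bA(\bJ)\|_{\F}^2\,d\nu(\bJ)$ and
\[
\kappa_\nu^2=\frac1{T^2\lambda_r}\sum_{a=1}^3
\big(\|\bE_a'\bJ_a\bar\bG_a\|_\nu^2+\|\bE_a'\bJ_a'\bar\bG_a\|_\nu^2\big)=O_p(\rho^2).
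\]

\begin{thm}\label{t:mom}
Let $\bY^0=(\bZ^0,\by)$ and $\hat\bY_\pm=(\hat\bZ_\pm,\by)$. Under the conditions of
Theorem \ref{t:main},
\[
\big\|T^{-1}\hat\bY_+'\bJ\hat\bY_--T^{-1}\bY^{0\prime}\bJ\bY^0\big\|_\nu
=O_p\big(\eta+\kappa_\nu/\sqrt n\big).
\]
\end{thm}

Taking for $\bJ$ a shift within blocks gives the lagged second moments of the factors and
observables, omitting the pairs of dates that straddle two blocks. These are the inputs of
factor-augmented VARs and local projections. Taking diagonal $\bJ$ gives standard errors, as we
show next.

\subsection{Inference}

Let $\ell_u=\int\cos(u\omega)\,d\mu(\omega)$ be lag weights, where $\mu$ is a non-random
probability measure. This includes the weights of White's estimator and the Bartlett, Parzen
and quadratic spectral weights with any non-random bandwidth. Define
\begin{align*}
\hat\bs_t&=\tfrac12\big\{\hat\bz_{+,t}(y_{t+h}-\hat\bz_{-,t}'\hat\bdelta_{tw})
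+\hat\bz_{-,t}(y_{t+h}-\hat\bz_{+,t}'\hat\bdelta_{tw})\big\},\\
\hat\bSig_{tw}&=\hat\bA^{-1}\hat\bXi\hat\bA^{-1},\qquad
\hat\bA=T^{-1}\sym(\hat\bZ_+'\hat\bZ_-),\qquad
\hat\bXi=T^{-1}\sum_{t,s}\ell_{t-s}\hat\bs_t\hat\bs_s' .
\end{align*}
Let $\hat\bSig_{or}$ be the same expression with $\bZ^0$ for both twins and $\hat\bdelta_{or}$
for $\hat\bdelta_{tw}$. It is the usual robust variance estimator of the oracle regression.
Finally, with $\be_t'$ and $\bar\bg_t'$ the rows of $\bE$ and $\bar\bG$, let
\[
\kappa_\ell^2=\frac1{T^2\lambda_r}\sum_{a=1}^3\sum_{t,s\in\mathcal T_a}
\ell_{t-s}(\be_t'\be_s)(\bar\bg_t'\bar\bg_s).
\]
This is a special case of $\kappa_\nu^2$, so $\kappa_\ell=O_p(\rho)$.

\begin{thm}\label{t:inf}
Suppose that Assumptions \ref{a:sig}--\ref{a:load} hold, that $\hat\bSig_{or}=O_p(1)$, and
that
\begin{equation}\label{cond}
\rho\CP0,\qquad\sqrt{T/n}\,(\rho^2+\kappa+\kappa_\ell)\CP0 .
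\end{equation}
Then $\sqrt T(\hat\bdelta_{tw}-\hat\bdelta_{or})\CP\bzero$ and
$\hat\bSig_{tw}-\hat\bSig_{or}\CP\bzero$. In particular, if
$\sqrt T(\hat\bdelta_{or}-\bdelta^0)\CD N(\bzero,\bSig_{\bdelta})$ and
$\hat\bSig_{or}\CP\bSig_{\bdelta}$, then
\[
\sqrt T(\hat\bdelta_{tw}-\bdelta^0)\CD N(\bzero,\bSig_{\bdelta}),\qquad
\hat\bSig_{tw}\CP\bSig_{\bdelta}.
\]
\end{thm}

The conditions on the oracle say only that inference would be valid with observed factors. If
$T=O(n)$, condition \eqref{cond} reduces to $\rho\CP0$. The next result expresses it in terms
of the factor strength.

\begin{cor}\label{c:alpha}
Suppose that Assumptions \ref{a:sig}--\ref{a:load} hold with $n\asymp N$, that
$\|\bE\|_2^2=O_p(\max\{N,T\})$, and that $1/\lambda_r=O_p(N^{-\alpha_r})$ with
$\alpha_r\in(0,1]$. Then \eqref{cond} holds in each of the following cases:\\
(i) $N^{1-\alpha_r}\ll T\ll N^{1+\alpha_r}$;\\
(ii) $N^{1-\alpha_r}\ll T\ll N^{1+2\alpha_r}$, and either $\bar\bG=\bzero$, or $\bar\bG$ is
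non-random with bounded entries and $\max_{t,i}\sum_s|\E[e_{t,i}e_{s,i}]|\le M$.
\end{cor}

Both ranges contain \eqref{old}, and neither restricts the cross-sectional dependence beyond
the norm bound. When $N\asymp T$, every positive exponent is covered.

\section{Limits of Bias Correction}\label{sec:low}

We now show that the terms $\rho^2/\sqrt n$ and $\kappa/\sqrt n$ belong to the problem. It is
enough to consider the coefficient $\beta$ when $r=p=1$, for which no question of rotation
arises.

\begin{thm}\label{t:low}
Let $r=p=1$ and let $\bar\rho\in(0,1]$ be non-random. Let the loading vector $\bb$ have any
distribution on a sphere $\|\bb\|_2^2=\lambda$ in a fixed subspace of dimension $d\le T$.
Consider the cases
\[
\text{(a)}\quad\Delta=\bar\rho^2/\sqrt d,\qquad\qquad\text{(b)}\quad\Delta=\bar\rho/\sqrt d .
\]
In each case there are two models $P_0,P_1$ in which $\bb$ has the given distribution and is
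independent of $(\cE,\bG)$, Assumption \ref{a:time} and the conditions of Assumption
\ref{a:sig} that do not involve $\bB^*$ hold, $\hat\beta_{or}-\beta=O_p(T^{-1/2})$, and
$\kappa\le\rho\le\bar\rho$ wpa1. In case (a), $\bar\bG=\bzero$. For an absolute constant
$c_1>0$ and every estimator $\hat\beta$,\\
(i) $\max_iP_i(|\hat\beta-\beta|\ge c_1\Delta)\ge1/4$;\\
(ii) if $\bar\rho\to0$ and $\liminf\sqrt T\Delta>0$, then
$\liminf\max_iP_i(|\hat\beta-\hat\beta_{or}|\ge c_1\Delta/2)\ge1/4$.
\end{thm}

Take exchangeable loadings, $d=N$, $\lambda=N^{\alpha_r}$ and $\bar\rho^2=1/\lambda$. Cases (b)
and (a) show that the upper limits $N^{1+\alpha_r}$ and $N^{1+2\alpha_r}$ in Corollary
\ref{c:alpha} are exact. The errors in the construction are then of a conventional kind: given
their covariance matrix, whose eigenvalues lie in $[1/32,3/32]$, they are Gaussian and
serially independent. At the other extreme, $d=1$ includes fixed loadings, and case (a) shows
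that an error of order $\rho^2$ is then unavoidable. For general $n$ we obtain the following.

\begin{cor}\label{c:minimax}
Let $0\le\bar\kappa\le\bar\rho\to0$ be non-random and let $n$ be an integer with
$1\le n<\min_j|\mathcal N_j|$. Let $\mathcal P$ consist of all sequences of models with
$r=p=1$ that satisfy Assumptions \ref{a:sig}--\ref{a:load},
$\hat\beta_{or}-\beta=O_p(T^{-1/2})$, and $\rho\le\bar\rho$, $\kappa\le\bar\kappa$ wpa1.\\
(i) For non-random $a_{NT}$, some estimator satisfies $\hat\beta-\beta=O_p(a_{NT})$ throughout
$\mathcal P$ if and only if $T^{-1/2}+(\bar\rho^2+\bar\kappa)/\sqrt n=O(a_{NT})$.\\
(ii) Some estimator satisfies $\sqrt T(\hat\beta-\hat\beta_{or})\CP0$ throughout $\mathcal P$
if and only if $\sqrt{T/n}\,(\bar\rho^2+\bar\kappa)\to0$.\\
In both parts, $\hat\beta_{tw}$ is such an estimator whenever one exists.
\end{cor}

Assumption \ref{a:time} lets the errors predict $\bw_t$ and $\epsilon_{t+h}$, but not the
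factors. This restriction cannot simply be dropped, however large $N$ and $T$ are.

\begin{prop}\label{p:nec}
For every $\bar\rho\in(0,1/2]$, there are two models with $r=p=1$ that generate the same data
and whose values of $\beta$ differ by at least $\bar\rho^2$. Both have $\rho=O_p(\bar\rho)$,
regression errors independent of the regressors, and i.i.d.\ loadings independent of
$(\cE,\bG)$. Both satisfy Assumptions \ref{a:sig}--\ref{a:load} with $n\asymp N$, except that
$\E[f_t^*\mid\cE,\bB^*]$ varies with $t$ in the second.
\end{prop}

\section{Conclusion}\label{sec:con}

Bias correction in factor-augmented regressions has relied on learning the dependence in the
idiosyncratic errors. We have shown that this can be avoided when the loadings are
heterogeneous and random and the factors are short-memory series that the errors do not
predict. The twin estimator then reproduces the oracle regression under \eqref{cond}, for any
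positive factor strength and any dependence in the errors. In the one-factor model its rate is
optimal for every effective number of loadings.

The results have limits. The number of factors is taken as known. Standardizing each series by
its sample standard deviation ties the loadings to the errors and is not covered. We do not
claim that the lower limit on $T$ in Corollary \ref{c:alpha} is necessary, and outside
\eqref{cond} we give rates but no limit distribution. Finally, each pilot uses one ninth of
the panel. This costs nothing in the limit, but we have not studied its cost in small samples.

\begin{thebibliography}{99}\small
\bibitem[Ad\~ao et al.(2019)]{AKM19} Ad\~ao, R., M. Koles\'ar, and E. Morales (2019).
Shift-share designs: Theory and inference. \emph{Quarterly Journal of Economics} 134,
1949--2010.
\bibitem[Anatolyev and Mikusheva(2022)]{AM22} Anatolyev, S. and A. Mikusheva (2022). Factor
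models with many assets: Strong factors, weak factors, and the two-pass procedure.
\emph{Journal of Econometrics} 229, 103--126.
\bibitem[Bai and Ng(2006)]{BN06} Bai, J. and S. Ng (2006). Confidence intervals for diffusion
index forecasts and inference for factor-augmented regressions. \emph{Econometrica} 74,
1133--1150.
\bibitem[Bai and Ng(2023)]{BN23} Bai, J. and S. Ng (2023). Approximate factor models with
weaker loadings. \emph{Journal of Econometrics} 235, 1893--1916.
\bibitem[Barrios et al.(2012)]{BDIK12} Barrios, T., R. Diamond, G. W. Imbens, and M. Koles\'ar
(2012). Clustering, spatial correlations, and randomization inference. \emph{Journal of the
American Statistical Association} 107, 578--591.
\bibitem[Benaych-Georges and Nadakuditi(2012)]{BGN12} Benaych-Georges, F. and R. R. Nadakuditi
(2012). The singular values and vectors of low rank perturbations of large rectangular random
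matrices. \emph{Journal of Multivariate Analysis} 111, 120--135.
\bibitem[Chernozhukov et al.(2023)]{CHLZ23} Chernozhukov, V., C. Hansen, Y. Liao, and Y. Zhu
(2023). Inference for low-rank models. \emph{Annals of Statistics} 51, 1309--1330.
\bibitem[Donoho et al.(2023)]{DGR23} Donoho, D., M. Gavish, and E. Romanov (2023). ScreeNOT:
Exact MSE-optimal singular value thresholding in correlated noise. \emph{Annals of Statistics}
51, 122--148.
\bibitem[Eisenstat and Ipsen(1995)]{EI95} Eisenstat, S. C. and I. C. F. Ipsen (1995). Relative
perturbation techniques for singular value problems. \emph{SIAM Journal on Numerical Analysis}
32, 1972--1988.
\bibitem[Eldridge et al.(2018)]{EBW18} Eldridge, J., M. Belkin, and Y. Wang (2018).
Unperturbed: Spectral analysis beyond Davis--Kahan. In \emph{Proceedings of Algorithmic
Learning Theory}.
\bibitem[Fan et al.(2024)]{FYZ24} Fan, J., Y. Yan, and Y. Zheng (2024). When can weak latent
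factors be statistically inferred? arXiv:2407.03616.
\bibitem[Gon\c{c}alves and Perron(2014)]{GP14} Gon\c{c}alves, S. and B. Perron (2014).
Bootstrapping factor-augmented regression models. \emph{Journal of Econometrics} 182, 156--173.
\bibitem[Gon\c{c}alves and Perron(2020)]{GP20} Gon\c{c}alves, S. and B. Perron (2020).
Bootstrapping factor models with cross sectional dependence. \emph{Journal of Econometrics}
218, 476--495.
\bibitem[Jerzak and Jessee(2025)]{JJ25} Jerzak, C. T. and S. A. Jessee (2025). Correcting bias
when using latent regressors. arXiv:2507.22218.
\bibitem[Jiang et al.(2023)]{JUY23} Jiang, P., Y. Uematsu, and T. Yamagata (2023). Revisiting
asymptotic theory for principal component estimators of approximate factor models.
arXiv:2311.00625.
\bibitem[Jiang et al.(2025)]{JUY25} Jiang, P., Y. Uematsu, and T. Yamagata (2025). Bias
correction in factor-augmented regression models with weak factors. arXiv:2509.02066.
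\bibitem[Jiang and Yamagata(2026)]{JY26} Jiang, P. and T. Yamagata (2026). Bootstrap inference
in factor-augmented regressions with weak factors. arXiv:2510.00947, version of October 2026.
\bibitem[Liao et al.(2026)]{LTWX26} Liao, Y., X. Tong, W. Wang, and D. Xiu (2026). Fixed-order
PCA: Theory for overestimated factor models. arXiv:2605.18448.
\bibitem[Madansky(1964)]{M64} Madansky, A. (1964). Instrumental variables in factor analysis.
\emph{Psychometrika} 29, 105--113.
\bibitem[Onatski(2012)]{O12} Onatski, A. (2012). Asymptotics of the principal components
estimator of large factor models with weakly influential factors. \emph{Journal of
Econometrics} 168, 244--258.
\bibitem[Owen and Perry(2009)]{OP09} Owen, A. B. and P. O. Perry (2009). Bi-cross-validation
of the SVD and the nonnegative matrix factorization. \emph{Annals of Applied Statistics} 3,
564--594.
\bibitem[Pesaran(2006)]{P06} Pesaran, M. H. (2006). Estimation and inference in large
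heterogeneous panels with a multifactor error structure. \emph{Econometrica} 74, 967--1012.
\bibitem[Stock and Watson(2002)]{SW02} Stock, J. H. and M. W. Watson (2002). Forecasting using
principal components from a large number of predictors. \emph{Journal of the American
Statistical Association} 97, 1167--1179.
\bibitem[Vershynin(2018)]{V18} Vershynin, R. (2018). \emph{High-Dimensional Probability}.
Cambridge University Press.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proofs of results in Section \ref{sec:main}}

Put $\bU^0=T^{-1/2}\bF^0$, $\bV^0=\bB^0\bLam^{-1/2}$, $\bD=(T\bLam)^{1/2}$ and
$\sigma=(T\lambda_r)^{1/2}$. Then $\bU^0$ and $\bV^0$ have orthonormal columns, and
\[
\bX=\bU^0\bD\bV^{0\prime}+\bE,\qquad\|\bE\|_2=\rho\sigma,\qquad\|\sigma\bD^{-1}\|_2=1 .
\]
Let $\tilde\bG=\bG-\bar\bG$ and $\bphi_j=T^{-1/2}\bQ_j\bF_j^*$. Since the conditional mean of
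the factors is constant, $\bphi_j$ consists of the first $r$ columns of
$T^{-1/2}\bQ_j\tilde\bG_j$. Let $\bchi_j$ and $\bpsi_j$ be the Gram--Schmidt
orthonormalizations of $\bB_j^*$ and $\bP_j\bB_j^*$. Each is set to zero if the matrix has rank
below $r$, and $\bpsi_j$ is also set to zero outside $\cA_j$. Both are
$\sigma(\cE,\bB_j^*)$-measurable. Write
\[
\bs_{j,k}=\bphi_j\ \text{ for even }k,\qquad\bs_{j,k}=\bpsi_j\ \text{ for odd }k.
\]
A \emph{contraction} is an $\cE$-measurable matrix of spectral norm at most one. Let $\cA$ be
the event on which Assumption \ref{a:sig}(i)--(ii) holds, $\rho\le c_0/3$, and all three
$\cA_j$ occur. Algebraic statements below are made on $\cA$, whose probability tends to one.
Expectations are never conditioned on $\cA$. Lemmas \ref{l:mom}--\ref{l:align} do not use
Assumption \ref{a:sig}(iii).

\begin{lem}\label{l:mom}
Suppose that Assumptions \ref{a:time} and \ref{a:load} hold.\\
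(i) If the matrix $\bh$ is $\sigma(\cE,\bB^*)$-measurable, then
$\E[\|\tilde\bG_a'\bh\|_{\F}^2\mid\cE,\bB^*]\le M\|\bh\|_{\F}^2$.\\
(ii) If $a\ne b$ and $\bA$ is a contraction, then
$\E\|\tilde\bG_a'\bA\tilde\bG_b\|_{\F}^2\le MT$.\\
(iii) If $\bh$ is measurable with respect to $\mathcal H=\sigma(\cE,\bB_k^*,k\ne j)$, then
$\E[\|\bpsi_j'\bh\|_{\F}^2\mid\mathcal H]\le\|\bh\|_{\F}^2/n$.\\
Consequently, for $a\ne b$ and every contraction $\bA$,
\begin{equation}\label{pair}
\E\|\bs_{a,k}'\bA\bs_{b,m}\|_{\F}^2\le
\begin{cases}r/n&\text{if $k$ and $m$ are both odd},\\ M/T&\text{otherwise}.\end{cases}
\end{equation}
This remains true if $\bpsi_b$ is replaced by $\bchi_b$, or $\bphi_a$ by
$T^{-1/2}\tilde\bG_a$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{l:mom}]
In (i) and (ii), all moments are conditional on $(\cE,\bB^*)$.

(i) The covariance matrix of each column of $\tilde\bG_a$ has bounded absolute row sums, and
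hence bounded spectral norm.

(ii) Let $\bx$ and $\bz$ be columns of $\tilde\bG_a$ and $\tilde\bG_b$. The blocks are
disjoint intervals, so at most $u$ pairs $(t,s)\in\mathcal T_a\times\mathcal T_b$ have
$|t-s|=u$. Monotonicity gives $u\tau_u\le M$. By the Cauchy--Schwarz inequality,
\[
(\E[\bx'\bA\bz])^2\le\|\bA\|_{\F}^2\sum_{u<T}u\tau_u^2\le M\|\bA\|_{\F}^2 .
\]
The variance of $\bx'\bA\bz$ is a quadratic form in the entries of $\bA$, whose symmetric
matrix has $((t,s),(u,v))$ entry
\[
\cov(x_t,x_u)\cov(z_s,z_v)+\cov(x_t,z_v)\cov(z_s,x_u)+\cum(x_t,z_s,x_u,z_v).
\]
Its absolute row sums are bounded, so the variance is at most $M\|\bA\|_{\F}^2$. Finally,
$\|\bA\|_{\F}^2\le T$.

(iii) This follows from $\bpsi_j\bpsi_j'\preceq\bPi_j1_{\cA_j}$ and Assumption \ref{a:load}.

For \eqref{pair}, use (ii) if both indices are even, (i) if exactly one is even, and (iii)
with $j=a$ if both are odd.
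\end{proof}

The next lemma is a Neumann series for singular vectors, a device used for example by
\citet{EBW18}. We need only bounds on its coefficients, which may depend on all the data.

\begin{lem}\label{l:series}
On $\cA$, the matrices $\tilde\bU_j=\bU_j(\bU_j^{0\prime}\bU_j)^{-1}$ and
$\tilde\bV_j=\bV_j(\bV_j^{0\prime}\bV_j)^{-1}$ exist, and
\[
\tilde\bU_j=\sum_{k\ge0}\bA^U_{jk}\,\bs_{j,k}\,\bC^U_{jk},\qquad
\tilde\bV_j=\sum_{k\ge0}\bA^V_{jk}\,\bs_{j,k+1}\,\bC^V_{jk}.
\]
Here $\bA^U_{jk}$ and $\bA^V_{jk}$ are contractions, and the $r\times r$ matrices $\bC^U_{jk}$
and $\bC^V_{jk}$ have norm at most $M\theta^k$, where $\theta=3\rho/(2c_0)\le1/2$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{l:series}]
Write $\bQ_j\bX_{jj}\bP_j=\bL+\dot\bE$ with $\bL=(\bQ_j\bU_j^0)\bD(\bP_j\bV_j^0)'$ and
$\dot\bE=\bQ_j\bE_{jj}\bP_j$. By Assumption \ref{a:sig}(ii), the singular values of
$\bQ_j\bU_j^0$ and $\bP_j\bV_j^0$ are at least $\sqrt{c_0}$, so the $r$th singular value of
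$\bL$ is at least $c_0\sigma$. Let $\hat\bD$ hold the $r$ leading singular values of
$\bL+\dot\bE$. By Weyl's inequality they are at least $2c_0\sigma/3$, and hence
$\|\bE\|_2\|\hat\bD^{-1}\|_2\le\theta$. The singular vector equations read
\begin{equation}\label{fix}
\bU_j=\bu+\dot\bE\bV_j\hat\bD^{-1},\qquad\bV_j=\bv+\dot\bE'\bU_j\hat\bD^{-1},
\end{equation}
where $\bu=\bL\bV_j\hat\bD^{-1}$ and $\bv=\bL'\bU_j\hat\bD^{-1}$. By \eqref{fix} itself,
$\|\bu\|_2,\|\bv\|_2\le3/2$, whatever the ratio $\lambda_1/\lambda_r$. The columns of $\bu$ lie
in the span of $\bphi_j$ and those of $\bv$ in the span of $\bpsi_j$. Since
$\bphi_j'\bphi_j\succeq c_0^2\bI_r$, we have $\bu=\bphi_j\bC_1$ and $\bv=\bpsi_j\bC_2$ with
$\|\bC_1\|_2,\|\bC_2\|_2\le3/(2c_0)$. Iterating \eqref{fix} gives
\begin{align*}
\bU_j&=\bu+\dot\bE\bv\hat\bD^{-1}+\dot\bE\dot\bE'\bu\hat\bD^{-2}+\cdots,\\
\bV_j&=\bv+\dot\bE'\bu\hat\bD^{-1}+\dot\bE'\dot\bE\bv\hat\bD^{-2}+\cdots,
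\end{align*}
with remainders of norm at most $\theta^k$ after $k$ terms. In the term of order $k$, divide
the product of error blocks by $\|\bE\|_2^k$ and multiply $\hat\bD^{-k}$ by $\|\bE\|_2^k$. (If
$\bE=\bzero$, only $k=0$ is present.) This gives the stated form for $\bU_j$ and $\bV_j$.

It remains to bound the two inverses. For a unit vector $\bx$, \eqref{fix} shows that the unit
vector $\bU_j\bx$ is within $1/2$ of the span of $\bQ_j\bU_j^0$. Its projection on that span
has length at least $\sqrt3/2$. As $\bQ_j\bU_j=\bU_j$, we get
$\|\bU_j^{0\prime}\bU_j\bx\|_2\ge\sqrt{3c_0}/2$. The argument for $\bV_j$ is the same.
\end{proof}

\begin{lem}\label{l:cross}
Suppose that the conditions of Theorem \ref{t:main} hold. For $a\ne b$, let
$\bxi_{ab}=\bE_{ab}\tilde\bV_b/\sigma$ and $\bzeta_{ab}=\bE_{ab}'\tilde\bU_a/\sigma$. If
$\{a,b,c\}=\{1,2,3\}$, then
\[
\text{(i) }\tilde\bU_a'\bxi_{ab},\qquad\text{(ii) }\bzeta_{ab}'\bV_b^0,\qquad
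\text{(iii) }\bzeta_{ab}'\bzeta_{cb},\qquad\text{(iv) }\|\bxi_{ab}'\bJ_a\bxi_{ac}\|_\nu
\]
are all $O_p(\rho/\sqrt T+\rho^2/\sqrt n)$. Moreover,
\[
\text{(v) }T^{-1/2}\big(\|\bY_a^{0\prime}\bJ_a\bxi_{ab}\|_\nu
+\|\bY_a^{0\prime}\bJ_a'\bxi_{ab}\|_\nu\big)=O_p(\rho/\sqrt T+\kappa_\nu/\sqrt n).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{l:cross}]
We use the following fact. If $R_{km}\ge0$ and $\E R_{km}^2\le M\varepsilon^2$ for all $k,m$,
with $\varepsilon$ non-random, then $\sum_{k,m}2^{-k-m}R_{km}=O_p(\varepsilon)$ by Markov's
inequality.

(i) Insert both series of Lemma \ref{l:series} and write $\bE_{ab}/\sigma$ as $\rho$ times a
contraction. This gives, for some contractions $\bA_{km}$,
\[
\|\tilde\bU_a'\bxi_{ab}\|_{\F}\le M\rho\sum_{k,m\ge0}\theta^{k+m}
\|\bs_{a,k}'\bA_{km}\bs_{b,m+1}\|_{\F}.
\]
By \eqref{pair} and $\theta\le1/2$, the terms in which $k$ and $m+1$ are not both odd sum to
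$O_p(\rho/\sqrt T)$. In the other terms $k\ge1$, so that
$\theta^{k+m}\le2\theta\,2^{-k-m}$. They sum to $O_p(\rho\theta/\sqrt n)=O_p(\rho^2/\sqrt n)$.

(ii) We have $\bV_b^0=\bchi_b(\bchi_b'\bV_b^0)$ with $\|\bchi_b'\bV_b^0\|_2\le1$. The norm is
therefore at most $M\rho\sum_k\theta^k\|\bs_{a,k}'\bA_k\bchi_b\|_{\F}$ for some contractions
$\bA_k$. Even $k$ contribute $O_p(\rho/\sqrt T)$ and odd $k$ contribute
$O_p(\rho\theta/\sqrt n)$.

(iii) The product involves the pilots of the distinct blocks $a$ and $c$ and two error blocks.
Its norm is at most $M\rho^2\sum_{k,m}\theta^{k+m}\|\bs_{a,k}'\bA_{km}\bs_{c,m}\|_{\F}$, which
is $O_p(\rho^2/\sqrt T+\rho^2/\sqrt n)$.

(iv) The coefficients in Lemma \ref{l:series} do not depend on $\bJ$. By Minkowski's
inequality, the norm is at most
$M\rho^2\sum_{k,m}\theta^{k+m}\|\bs_{b,k+1}'\bA_{km}(\bJ)\bs_{c,m+1}\|_\nu$, where
$\bA_{km}(\bJ)$ is a contraction for each $\bJ$. Integrate \eqref{pair} over $\nu$ and
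conclude as in (iii).

(v) The two terms are treated alike, so we consider the first. Assumption \ref{a:sig}(i) gives
$\|\bH\|_2^2\le1/c_0$, and hence $\bY^0$ is $\bG$ times a matrix of bounded norm. We may
therefore replace $\bY_a^0$ by $\bG_a=\tilde\bG_a+\bar\bG_a$. The part with $\tilde\bG_a$ is
at most
\[
M\rho\sum_m\theta^m\|T^{-1/2}\tilde\bG_a'\bA_m(\bJ)\bs_{b,m+1}\|_\nu=O_p(\rho/\sqrt T)
\]
by the last statement of Lemma \ref{l:mom}. For the part with $\bar\bG_a$, put
$\bh(\bJ)=\bE_{ab}'\bJ_a'\bar\bG_a$. It is $\cE$-measurable and
$\|\bh\|_\nu\le\sqrt T\sigma\kappa_\nu$. Let $\bh_0=\bh/\|\bh\|_\nu$, or zero if
$\|\bh\|_\nu=0$. This part is at most
$M\kappa_\nu\sum_m\theta^m\|\bh_0'\bA^V_{bm}\bs_{b,m+1}\|_\nu$. By Lemma \ref{l:mom}(i) and
(iii), it is $O_p(\kappa_\nu/\sqrt T+\kappa_\nu/\sqrt n)$. Finally, $\kappa_\nu=O_p(\rho)$.
\end{proof}

If Step 2 starts from $\bOm_1=\bV_1\bC$ with $\bC$ invertible, then every $\bOm_b$ is
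post-multiplied by $\bC$ and every $\bPsi_a$ by $\bC'^{-1}$. The matrix $\hat\bR$ becomes
$\bC^{-1}\hat\bR$, and $\hat\bF_\pm$ is unchanged. For the analysis we may therefore take
$\bOm_1=\sqrt T\tilde\bV_1\bD^{-1}$, and we do so from now on.

\begin{lem}\label{l:align}
Under the conditions of Theorem \ref{t:main}, \eqref{align} has a unique solution wpa1. There
are matrices $\bGam_b,\bUps_a=\bI_r+O_p(\eta)$ such that, for $a\ne b$,
\begin{equation}\label{rep}
\bX_{ab}\bOm_b=(\bF_a^0+\sqrt T\bxi_{ab}\,\sigma\bD^{-1})\bGam_b,\qquad
\bX_{ab}'\bPsi_a=(\bV_b^0+\bzeta_{ab}\,\sigma\bD^{-1})\bUps_a\bLam^{1/2}.
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma \ref{l:align}]
Call an $r\times r$ matrix \emph{close} if it equals $\bD+O_p(\sigma\eta)$. Since $\eta\CP0$, a
close matrix has an inverse of norm at most $2/\sigma$ wpa1. If $\bA,\bB,\bC$ are close, so is
\[
\bA\bB^{-1}\bC=\bA-\bB+\bC+(\bA-\bB)\bB^{-1}(\bC-\bB).
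\]
Because $\bU_a^{0\prime}\tilde\bU_a=\bV_b^{0\prime}\tilde\bV_b=\bI_r$, the matrix
$\bD_{ab}=\tilde\bU_a'\bX_{ab}\tilde\bV_b=\bD+\sigma\tilde\bU_a'\bxi_{ab}$ is close by Lemma
\ref{l:cross}(i). In particular it is invertible wpa1, which gives existence and uniqueness.
Parametrize the solution as
\[
\bOm_b=\sqrt T\,\tilde\bV_b\bD^{-1}\bK_b\bD^{-1},\qquad
\bPsi_a'=T^{-1/2}\bD\bL_a^{-1}\tilde\bU_a' .
\]
Equation \eqref{align} for the pair $(a,b)$ is equivalent to $\bL_a=\bD_{ab}\bD^{-1}\bK_b$, and
also to $\bK_b=\bD\bD_{ab}^{-1}\bL_a$. Starting from $\bK_1=\bD$, we find in turn that
$\bL_2,\bL_3,\bK_2,\bK_3,\bL_1$ are close. Hence $\bGam_b=\bK_b\bD^{-1}$ and
$\bUps_a=(\bL_a'\bD^{-1})^{-1}$ equal $\bI_r+O_p(\eta)$. We have
$\bOm_b=\sqrt T\tilde\bV_b\bD^{-1}\bGam_b$ and
$\bPsi_a=\tilde\bU_a\bD^{-1}\bUps_a\bLam^{1/2}$. Multiplying by
$\bX_{ab}=\bU_a^0\bD\bV_b^{0\prime}+\bE_{ab}$ and by its transpose gives \eqref{rep}.
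\end{proof}

The last lemma is a relative perturbation bound of the type studied by \citet{EI95}. It is
the reason why $\lambda_1/\lambda_r$ does not enter the rates. We include a proof.

\begin{lem}\label{l:rel}
Let $\lambda_{k+1}\le(1-c_0)\lambda_k$ for $k<r$. Let $\bS_F=\bI_r+\bA_1$ and
$\bS_B=\bLam^{1/2}(\bI_r+\bA_2)\bLam^{1/2}$, with $\bA_1,\bA_2$ symmetric of norm at most
$\varepsilon$. Suppose that $\bR'\bS_F\bR=\bI_r$ and $\bS_B=\bR\hat\bLam\bR'$, with
$\hat\bLam$ diagonal and non-increasing. If $\varepsilon$ is small enough, then
$\bR=\diag(\pm1)+O(\varepsilon)$. All constants depend only on $c_0$ and $r$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{l:rel}]
Let $\bR_2=\bLam^{-1/2}\bR\hat\bLam^{1/2}$. Then $\bR\bR'=(\bI_r+\bA_1)^{-1}$ and
$\bR_2\bR_2'=\bI_r+\bA_2$. Both matrices thus have singular values $1+O(\varepsilon)$, and
$\bR'^{-1}=\bR+O(\varepsilon)$ and $\bR_2'^{-1}=\bR_2+O(\varepsilon)$. Comparing singular
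values in $\hat\bLam^{1/2}=\bR^{-1}\bLam^{1/2}\bR_2$ gives
$\hat\lambda_m=\lambda_m(1+O(\varepsilon))$.

Fix $k\ne m$ and let $q=(\hat\lambda_m/\lambda_k)^{1/2}$, so that $|1-q|$ is bounded away from
zero. By definition, $(\bR_2)_{km}=qR_{km}$. Since
$\bR'^{-1}=\bLam^{-1/2}\bR_2'^{-1}\hat\bLam^{1/2}$, we also have
$(\bR'^{-1})_{km}=q(\bR_2'^{-1})_{km}$. Hence
$R_{km}+O(\varepsilon)=q\{qR_{km}+O(\varepsilon)\}$, that is,
$(1-q^2)R_{km}=(1+q)O(\varepsilon)$. Dividing by $1+q$ gives $R_{km}=O(\varepsilon)$. The
diagonal entries are then $\pm1+O(\varepsilon)$, because $\bR\bR'=\bI_r+O(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t:main} and \ref{t:mom}]
Apply Lemma \ref{l:cross} first with $\nu$ the point mass at $\bI_T$, for which
$\kappa_\nu=\sqrt2\kappa$. Insert \eqref{rep} in the definitions of $\bS_F$ and $\bS_B$. Parts
(iv) and (v) and $T^{-1}\sum_a\bF_a^{0\prime}\bF_a^0=\bI_r$ give $\bS_F=\bI_r+O_p(\eta)$. Parts
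(ii) and (iii) and $\sum_b\bV_b^{0\prime}\bV_b^0=\bI_r$ give
$\bS_B=\bLam^{1/2}(\bI_r+O_p(\eta))\bLam^{1/2}$. Thus $\bS_F$ is positive definite and
$\hat\bR$ exists wpa1. By Lemma \ref{l:rel}, $\hat\bR=\bI_r+O_p(\eta)$ for the matching signs.
Therefore
\begin{equation}\label{Yhat}
\hat\bY_{\pm,a}=\big\{\bY_a^0+\sqrt T(\bxi_{a,a\pm1}\,\sigma\bD^{-1},\ \bzero)\big\}
\big(\bI_{r+p+1}+O_p(\eta)\big).
\end{equation}

Now let $\nu$ be general and expand $T^{-1}\sum_a\hat\bY_{+,a}'\bJ_a\hat\bY_{-,a}$ by
\eqref{Yhat}. The terms that contain a matrix $\bxi$ have $\nu$-norm
$O_p(\eta+\kappa_\nu/\sqrt n)$ by Lemma \ref{l:cross}(iv) and (v). Moreover,
$\sup_{\bJ}\|T^{-1}\bY_a^{0\prime}\bJ_a\bY_a^0\|_2\le T^{-1}\|\bY^0\|_2^2=O_p(1)$, since
$\|\bG\|_{\F}^2=O_p(T)$. The last factor in \eqref{Yhat} therefore contributes $O_p(\eta)$.
This proves Theorem \ref{t:mom}.

With $\bJ=\bI_T$, we obtain
\[
\hat\bA=T^{-1}\bZ^{0\prime}\bZ^0+O_p(\eta),\qquad
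T^{-1}\hat\bZ_\pm'\by=T^{-1}\bZ^{0\prime}\by+O_p(\eta).
\]
Since $\bZ^0=\bZ^*\diag(\bH,\bI_p)$ and
$\|\bH^{-1}\|_2^2=\|T^{-1}\bF^{*\prime}\bF^*\|_2=O_p(1)$, Assumption \ref{a:sig}(i) gives
$(T^{-1}\bZ^{0\prime}\bZ^0)^{-1}=O_p(1)$. Hence $\hat\bdelta_{tw}-\hat\bdelta_{or}=O_p(\eta)$.

Finally, $\hat\bbeta_{tw}$ does not change when both twins are post-multiplied by the same
invertible matrix. For this subvector we may replace $\hat\bR$ by $\bI_r$. Then \eqref{Yhat}
follows directly from \eqref{rep}, and Lemma \ref{l:rel} is not needed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:inf}]
By \eqref{cond}, $\sqrt T\eta\CP0$, so the first claim follows from Theorem \ref{t:main}. Draw
$\omega$ from $\mu$, and let $\nu$ be the law of the matrix $\bJ$ that equals
$\diag(\cos t\omega)$ or $\diag(\sin t\omega)$ with probability $1/2$ each. Then
$2\int J_{tt}J_{ss}\,d\nu=\ell_{t-s}$. Hence $\kappa_\nu=\kappa_\ell$ and
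$\hat\bXi=2\int\ba(\bJ)\ba(\bJ)'\,d\nu$, where
\[
\ba(\bJ)=\frac1{\sqrt T}\sum_tJ_{tt}\hat\bs_t
=\frac1{2\sqrt T}\big\{\hat\bZ_+'\bJ(\by-\hat\bZ_-\hat\bdelta_{tw})
+\hat\bZ_-'\bJ(\by-\hat\bZ_+\hat\bdelta_{tw})\big\}.
\]
The oracle matrix $\hat\bXi_{or}$ has the same representation with
$\ba_{or}(\bJ)=T^{-1/2}\bZ^{0\prime}\bJ(\by-\bZ^0\hat\bdelta_{or})$. Theorems \ref{t:main} and
\ref{t:mom} give
\[
\|\ba-\ba_{or}\|_\nu=O_p\big(\sqrt T\eta+\kappa_\ell\sqrt{T/n}\big)=o_p(1).
\]
Also $2\|\ba_{or}\|_\nu^2=\operatorname{tr}\hat\bXi_{or}=O_p(1)$, because $\hat\bSig_{or}$ and
$T^{-1}\bZ^{0\prime}\bZ^0$ are $O_p(1)$. The Cauchy--Schwarz inequality yields
$\hat\bXi-\hat\bXi_{or}=o_p(1)$. Since
$\hat\bA^{-1}=(T^{-1}\bZ^{0\prime}\bZ^0)^{-1}+o_p(1)$, the second claim follows. The rest is
Slutsky's theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:alpha}]
We have $\rho^2=O_p(N^{-\alpha_r}+N^{1-\alpha_r}/T)=o_p(1)$. In case (i),
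$T\rho^2/n=O_p(T/N^{1+\alpha_r}+N^{-\alpha_r})=o_p(1)$, and $\kappa,\kappa_\ell=O_p(\rho)$. In
case (ii), $T\rho^4/n=O_p(T/N^{1+2\alpha_r}+N^{1-2\alpha_r}/T)=o_p(1)$. If $\bar\bG=\bzero$,
then $\kappa=\kappa_\ell=0$. Otherwise $|\ell_u|\le1$ gives
$\E[T^2\lambda_r(\kappa^2+\kappa_\ell^2)]\le MNT$, so that
$T(\kappa^2+\kappa_\ell^2)/n=O_p(N^{-\alpha_r})$.
\end{proof}

\section{Proofs of results in Section \ref{sec:low}}

We use two standard facts. An $m\times d$ matrix with i.i.d.\ $N(0,1)$ entries has expected
spectral norm at most $\sqrt m+\sqrt d$, and its norm exceeds $\sqrt m+\sqrt d+x$ with
probability at most $2e^{-cx^2}$ for an absolute $c>0$ \citep[Section 7.3]{V18}. By Pinsker's
inequality, shifting a standard Gaussian vector by a vector of length $x$ moves its law by at
most $x/2$ in total variation. Throughout, $f_t,\tilde f_t,\tilde w_t,\varepsilon_t$ are
i.i.d.\ $N(0,1)$ and $w_t=f_t+\tilde w_t$.

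\begin{proof}[Proof of Theorem \ref{t:low}]
We place the errors in the subspace that carries $\bb$ and work in orthonormal coordinates of
that subspace. Let $\bu_t$ be i.i.d.\ $N(\bzero,\bI_d)$ and let $\bA$ be a $d\times d$ matrix
with i.i.d.\ $N(0,1)$ entries and first column $\ba_1$. All these variables are independent of
each other and of $\bb$. Put $v=\bar\rho^2\lambda/16$ and
$\cE=\sigma(\bA,\bu_1,\dots,\bu_T)$. Define
\[
\bK=\frac{\bA+\bA'}{80\sqrt d},\qquad\bk=\frac{\ba_1}{20\sqrt d},
\]
except that each is reset to zero if its spectral norm exceeds $1/2$. By Markov's inequality,
each reset has probability at most $1/10$. The models $P_0$ and $P_1$ correspond to $s=0$ and
$s=\bar s$ below.

\emph{Case (a).} Let $\bar s=\Delta/1280$ and
\[
f_t^*=f_t+\sqrt s\,\tilde f_t,\qquad\be_t=\sqrt v(\bI_d+\bK)^{1/2}\bu_t,\qquad
y_{t+h}=f_t+\varepsilon_t .
\]
The regression of $y_{t+h}$ on $(f_t^*,w_t)$ has coefficients
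$(\gamma^*,\beta)=(1,s)/(1+2s)$, and $\epsilon_{t+h}$ is its residual. Given $(\bb,\bA)$, the
vectors $(\bx_t,w_t,y_{t+h})$ are i.i.d.\ centered Gaussian with
\[
\var(w_t)=\var(y_{t+h})=2,\quad\cov(w_t,y_{t+h})=1,\quad
\cov(\bx_t,w_t)=\cov(\bx_t,y_{t+h})=\bb .
\]
Their law depends on $(s,\bA)$ only through $\bS=\var(\bx_t)=(1+s)\bb\bb'+v(\bI_d+\bK)$.
Without the reset, passing from $s=0$ to $s=\bar s$ has the same effect on $\bS$ as shifting
$\bA$ by $40\sqrt d\,\bar s\,\bb\bb'/v$. This shift has Frobenius norm $1/2$.

\emph{Case (b).} Let $\bar s=\Delta/160$, $f_t^*=f_t$, $\be_t=\sqrt v\,\bu_t$,
$(\gamma^*,\beta)=(1-2s,s)$ and
\[
\epsilon_{t+h}=\bk'\bu_t+(1+2s-2s^2-\|\bk\|_2^2)^{1/2}\varepsilon_t .
\]
Given $(\bb,\bA)$, the data are again i.i.d.\ centered Gaussian. The covariance matrix of
$(w_t,y_{t+h})$ is as in case (a), $\cov(\bx_t,w_t)=\bb$, and $\var(\bx_t)=\bb\bb'+v\bI_d$.
Their law depends on $(s,\bA)$ only through
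$\bS=\cov(\bx_t,y_{t+h})=(1-s)\bb+\sqrt v\,\bk$. Without the reset, the change in $s$ amounts
to shifting $\ba_1$ by $-20\sqrt d\,\bar s\,\bb/\sqrt v$, which has length $1/2$.

\emph{The assumptions.} In both cases, given $(\cE,\bb)$, the rows of $\bG-\bar\bG$ are
i.i.d.\ Gaussian with bounded variances. The pairs $(f_t^*,w_t)$ are i.i.d.\ with a
well-conditioned covariance matrix and are independent of $\beps$. In case (a),
$\bar\bG=\bzero$. In case (b), the only non-zero column of $\bar\bG$ has entries $\bk'\bu_t$,
so $\|\bar\bG\|_{\F}^2\le T$ wpa1. This gives Assumption \ref{a:time}, the stated parts of
Assumption \ref{a:sig}, the rate of the oracle, and $\kappa\le\rho$ wpa1. Since $d\le T$, we
have $\|\bE\|_2\le3\sqrt{3vT/2}$ wpa1. Also $\lambda_r=\lambda(1+s+o_p(1))$. As
$3\sqrt{3/2}<4$, it follows that $\rho\le\bar\rho$ wpa1.

\emph{Part (i).} Given $\bb$, the laws of $\bS$ under $P_0$ and $P_1$ are within
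$1/4+2/10<1/2$ in total variation. The law of the data given $(\bb,\bS)$ is the same in both
models, so the same bound holds for the joint law of $\bb$, $\bS$ and the data. The two values
of $\beta$ differ by at least $\bar s/2$. Hence every function $\check\beta$ of $\bb$, $\bS$
and the data satisfies
\begin{equation}\label{lecam}
P_0(|\check\beta-\beta|\ge\bar s/4)+P_1(|\check\beta-\beta|\ge\bar s/4)\ge1/2 .
\end{equation}
This proves (i) with $c_1=1/5120$.

\emph{Part (ii).} Let $w_t^\perp$ be the residual from the population regression of $w_t$ on
$f_t^*$, divided by the variance of that residual. In both models,
\[
\hat\beta_{or}-\beta=T^{-1}\sum_tw_t^\perp\epsilon_{t+h}+O_p(T^{-1}).
\]
Put $\hat f_t=\bb'\bx_t/\lambda$, $q_t=(w_t-\hat f_t)(y_{t+h}-\hat f_t)$ and
$\bar q=T^{-1}\sum_t(q_t-\E[q_t\mid\bb,\bS])$. Then $\bar q$ is the same function of $\bb$,
$\bS$ and the data in both models. Given $(\bb,\bA)$, the centered Gaussian variables
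$w_t-\hat f_t-w_t^\perp$ and $y_{t+h}-\hat f_t-\epsilon_{t+h}$ have variances $O(\bar\rho^2)$,
and $w_t^\perp\epsilon_{t+h}$ has mean zero. The variables
$q_t-\E[q_t\mid\bb,\bS]-w_t^\perp\epsilon_{t+h}$ are therefore conditionally i.i.d.\ with mean
zero and variance $O(\bar\rho^2)$. Thus $\hat\beta_{or}-\beta=\bar q+o_p(T^{-1/2})$. For
$\check\beta=\hat\beta-\bar q$, we get
$\check\beta-\beta=\hat\beta-\hat\beta_{or}+o_p(\Delta)$, and (ii) follows from \eqref{lecam}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:minimax}]
Sufficiency follows from Theorem \ref{t:main}. For necessity, draw the loading vectors of the
three groups independently, each uniformly on a sphere of radius $\sqrt{\lambda/3}$ in a fixed
$n$-dimensional subspace of the range of $\bP_j$. This law satisfies Assumption \ref{a:load}
and the loading conditions in Assumption \ref{a:sig}, and it has $d=3n$. We use three pairs of
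models in $\mathcal P$.

The first has $\bE=\bzero$, $f_t^*=f_t$ and $y_{t+h}=f_t+\beta\tilde w_t+\varepsilon_t$ with
$\beta\in\{0,T^{-1/2}/2\}$. The two laws are within $1/4$ in total variation, so no estimator
has error $o_p(T^{-1/2})$ under both. The second is case (a) of Theorem \ref{t:low}, where
$\kappa=0$ and $\Delta\asymp\bar\rho^2/\sqrt n$. The third is case (b) with $\bar\kappa$ in
place of $\bar\rho$, where $\Delta\asymp\bar\kappa/\sqrt n$. Along any subsequence on which
either value of $\Delta$ is at least a constant times $T^{-1/2}$, we have $n/T\to0$, so the
requirement $d\le T$ is eventually met. Off such a subsequence, we use the first pair.

If the condition in (i) fails, then along a subsequence the same one of $T^{-1/2}$,
$\bar\rho^2/\sqrt n$ and $\bar\kappa/\sqrt n$ is the largest, and $a_{NT}$ is of smaller
order. The corresponding pair, with Theorem \ref{t:low}(i) for the last two, excludes the rate
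$a_{NT}$. If the condition in (ii) fails, then $\sqrt T\Delta$ is bounded away from zero along
a subsequence for the second or the third pair, and Theorem \ref{t:low}(ii) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:nec}]
Let $\bb$ and $\bc$ be independent $N(\bzero,\lambda\bI_N/N)$ vectors, independent of the time
series. Generate the data by $\bx_t=\bb f_t+\bar\rho\,\bc\,\tilde w_t$ and
$y_{t+h}=f_t+\varepsilon_t$. In the first model, $f_t^*=f_t$ and $\beta=0$, and $\cE$ is
generated by $\bc$ and $(\tilde w_t)$.

The vectors $\bb_2=(\bb+\bar\rho\bc)/(1+\bar\rho^2)$ and
$\bc_2=(\bc-\bar\rho\bb)/(1+\bar\rho^2)$ are also independent with i.i.d.\ Gaussian entries,
and
\[
\bx_t=\bb_2(f_t+\bar\rho^2\tilde w_t)+\bar\rho\,\bc_2(\tilde w_t-f_t).
\]
In the second model, $f_t^*=f_t+\bar\rho^2\tilde w_t$, and $\cE$ is generated by $\bc_2$ and
$(\tilde w_t-f_t)$. Then $y_{t+h}=(f_t^*-\bar\rho^2w_t)/(1-\bar\rho^2)+\varepsilon_t$, so
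$\beta=-\bar\rho^2/(1-\bar\rho^2)$.

In both models, Assumption \ref{a:sig} and $\rho=O_p(\bar\rho)$ follow from the law of large
numbers, and Assumption \ref{a:load} from exchangeability. The rows of $\bG-\bar\bG$ are
conditionally i.i.d.\ Gaussian with bounded variances. The conditional mean of $f_t^*$ is zero
in the first model and a non-zero multiple of $\tilde w_t-f_t$ in the second.
\end{proof}

\end{document}
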